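# The Number of Signs Needed by Linear Matrix-Scaled Consensus Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix-scaled consensus, each agent uses one bit about its scaling matrix, its sign, and the matrix must be definite. This paper determines what must replace that bit for arbitrary invertible $d\times d$ matrices, $d\ge2$, of condition number at most $\kappa$. The agents are single integrators on a fixed rooted graph. Each applies a linear controller selected only by a label, or sign, of its own matrix, and the sign is unchanged by positive rescaling.

For a given $d$ and a given graph without a leader, the least number of signs has exact order $\kappa^{\lfloor d^2/4\rfloor/2}$. Explicit static gains attain this order, and dynamic or time-varying linear controllers cannot improve it. Finitely many signs serve all invertible matrices if and only if the graph has a leader. On connected undirected graphs with at least three agents, the optimal number of bits is $\Theta(d^2\log 2\kappa)$, with absolute constants. On connected undirected graphs, we also give one linear law that uses a common clock and no information about the matrices. It reaches consensus exactly when the sum of their inverses is nonsingular, and no common linear controller succeeds otherwise.

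## I. Introduction

Consensus algorithms bring a group of agents to agreement by feeding back differences between neighboring states [1], [2]. In scaled consensus [3], the states agree only up to prescribed scalar factors. Trinh, Vu, Tran and Ahn [4] replaced these factors by matrices $S_i\in\mathbb R^{d\times d}$ and studied the law

$$\dot x_i=\operatorname{sign}(S_i)\sum_{j\in\mathcal N_i}(S_jx_j-S_ix_i),\qquad i=1,\dots,n. \tag{1}$$

They proved that the vectors $S_ix_i$ have a common limit when the graph is undirected and connected and each $S_i$ is positive or negative definite.

Given the measured sum in (1), an agent needs only one bit about the $d^2$ entries of its matrix. The price is definiteness. It excludes a quarter turn, a reflection, or an individual who follows the social norm on one topic and opposes it on another. Definiteness is also assumed in the subsequent study [5]. Related works give stability margins for misaligned frames [6], [7] and phase conditions for synchronizing heterogeneous agents [8].

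An agent that knows an invertible $S_i$ exactly can use the gain $S_i^\top$ in (1). The question is how much less it can know. For a single feedback loop, Mårtensson [9] showed that a finite amount suffices: there is a finite *unmixing set* of gains such that every invertible $S$ is stabilized by one of them. To our knowledge, the corresponding question for networks has not been answered.

This paper answers it for single integrators on a fixed rooted graph, with $d\ge2$. As in (1), an agent's controller is selected by a sign of its own matrix and not by its index, and the sign ignores positive factors. Unlike in (1), the sign may take many values and the controller may be any causal linear map.

First, for connected undirected graphs, we identify the only obstruction. Consensus is impossible exactly when all agents have the same sign and $\sum_iS_i^{-1}$ is singular. One time-varying law handles all other cases (Theorem 1).

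Second, we determine the order of the number of signs (Theorems 2 and 3). On every rooted graph without a leader, matrices of condition number at most $\kappa$ require and admit

$$\Theta\big(\kappa^{\gamma}\big)\ \text{signs},\qquad \gamma=\tfrac12\lfloor d^2/4\rfloor, \tag{2}$$

with constants depending on $d$ and, for directed graphs, on $n$. With a leader, finitely many signs serve all invertible matrices. Thus Mårtensson's theorem extends to every network with a leader and fails for every other network, even for two agents joined by an undirected edge.

Finally, on connected undirected graphs with at least three agents, the optimal number of bits has order $d^2\log2\kappa$, uniformly in all parameters. For these graphs and $d=2$, we find the exact minimum over linear protocols.

The static gains below quantize the triangular factorization used in multivariable adaptive control [10], by sequential rounding in the spirit of [11]. Rounding a whole superdiagonal at once to a low-dispersion point set gives the exact order in (2). The time-varying law borrows linear probing from [12] and the measurement of a transpose from data-driven learning control [13].

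Section II sets up the problem. Sections III and IV analyze the time-varying and static laws. Section V proves optimality, Section VI treats planar agents, and Section VII gives conclusions.

## II. Preliminaries

### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A real matrix $D$, symmetric or not, is positive definite if $x^\top Dx>0$ for all real $x\ne0$. The matrix $E_{ab}$ has a one in position $(a,b)$ and zeros elsewhere.

For $1\le\kappa\le\infty$, let $\mathcal S_\kappa$ be the set of invertible $S\in\mathbb R^{d\times d}$ with $\|S\|\|S^{-1}\|\le\kappa$. This set is closed under inversion and positive rescaling. Throughout, $d\ge2$, $n\ge2$, and $\gamma$ is as in (2).

### B. Useful lemmas

The first lemma is a known property of the Halton sequence [14]. Its proof is included because it makes our gains explicit.

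**Lemma 1.** Let $p_1,\dots,p_m$ be the first $m$ primes, $c_m=\prod_k 2p_k$, and $0<\mu\le1$. Any closed axis-parallel cube in $\mathbb R^m$ contains a set of at most $c_m/\mu$ points that meets every closed axis-parallel sub-box of relative volume at least $\mu$.

*Proof.* Take the cube $[0,1]^m$. For an integer $t=\sum_st_sp^s\ge0$ written in base $p$, put $\phi_p(t)=\sum_st_sp^{-s-1}$. Use the points $(\phi_{p_1}(t),\dots,\phi_{p_m}(t))$ with $0\le t<\lfloor c_m/\mu\rfloor$.

If the $k$th side of a box has length $\ell_k$, it contains an interval $[ap_k^{-s_k},(a+1)p_k^{-s_k})$ with $a$ an integer and $p_k^{s_k}\le2p_k/\ell_k$. The number $\phi_{p_k}(t)$ lies in this interval for all $t$ in one residue class modulo $p_k^{s_k}$. The Chinese remainder theorem gives a common solution $t<\prod_kp_k^{s_k}\le c_m/\mu$. ∎

**Lemma 2** ([15, Thm. 5.17]). There is an absolute constant $c_0>0$ with the following property. If $Q$ is uniformly distributed on $SO(d)$ and $f$ is $\Lambda$-Lipschitz for $\|\cdot\|_F$, then for all $t\ge0$,

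$$\Pr\{f(Q)\le\mathbb Ef(Q)-t\}\le\exp\big(-c_0(d-2)t^2/\Lambda^2\big).$$

### C. Algebraic graph theory

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$ without self-loops, where $j\in\mathcal N_i$ means that there is an edge from $j$ to $i$. Its Laplacian $L$ has $l_{ii}=|\mathcal N_i|$, $l_{ij}=-1$ for $j\in\mathcal N_i$, and zeros elsewhere. Put $\bar L=L\otimes I_d$.

A *root* is a vertex with a directed path to every other vertex, and $\mathcal G$ is *rooted* if it has a root. All graphs below are rooted, which is necessary for consensus. Then $\ker L=\operatorname{im}\mathbf 1_n$, and there is a vector $w\ge0$ with $w^\top L=0$ whose positive entries are exactly those of the roots.

A *leader* is a root with no neighbors. A neighbor of a root is again a root, so a rooted graph without a leader has at least two roots. In a connected undirected graph, every vertex is a root and we take $w=\mathbf 1_n$.

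### D. Matrix-scaled consensus

Agent $i$ has a scaling matrix $S_i\in\mathcal S_\kappa$. Its dynamics and measurement are

$$\dot x_i=u_i,\qquad e_i=\sum_{j\in\mathcal N_i}(S_jx_j-S_ix_i).$$

With $\bar S=\operatorname{blkdiag}(S_i)$, the stacked measurement is $e=-\bar L\bar Sx$.

**Definition 1.** A *sign function* is a map $\sigma:\mathcal S_\kappa\to\{1,\dots,N\}$ with $\sigma(tS)=\sigma(S)$ for all $t>0$. A *linear protocol* consists of causal linear maps $\mathcal K_1,\dots,\mathcal K_N$ from continuous to locally integrable signals, applied as

$$u_i=\mathcal K_{\sigma(S_i)}(e_i).$$

The protocol is *static* if each $\mathcal K_\ell$ is multiplication by a constant matrix. It achieves *matrix-scaled consensus (MSC)* if, for every $x(0)$, solutions exist on $[0,\infty)$ and satisfy $S_ix_i-S_jx_j\to0$ for all $i,j$.

**Definition 2.** A sign function is *admissible* for $\mathcal G$ if one linear protocol achieves MSC on $\mathcal G$ for all $S_1,\dots,S_n\in\mathcal S_\kappa$. The least $N$ for which an admissible sign function exists is $\nu_{\rm lin}(\mathcal G,d,\kappa)$. Allowing only static protocols defines $\nu_{\rm st}(\mathcal G,d,\kappa)$. Either number is $\infty$ if no finite $N$ suffices.

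Both numbers are nondecreasing in $\kappa$, and $\nu_{\rm lin}\le\nu_{\rm st}$. The designer is allowed to know $\mathcal G$, $d$ and $\kappa$.

## III. Matrix-scaled consensus under arbitrary signs

### A. The proposed consensus law

Let $\mathcal G$ be undirected and connected, and let $\sigma$ be any sign function. The case $N=1$, in which the agents know nothing about their matrices, is included.

Using a common clock, divide time into rounds $k=0,1,\dots$ of $2Nd^2+1$ unit slots. At the start of a round, agent $i$ stores $z_i=e_i$. Two consecutive slots are reserved for each triple $(\ell,a,b)$ with $1\le\ell\le N$ and $1\le a,b\le d$. In these slots, the agents of sign $\ell$ apply first $u_i=E_{ab}z_i$ and then $u_i=-E_{ab}z_i$, while the others rest. Each moving agent records the increment $q_i^{ab}$ of $e_i$ over the first of the two slots. In the last slot of the round, every agent applies

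$$u_i=-h_k\sum_{a,b}E_{ab}\,q_i^{ab},\qquad h_k=(k+1)^{-1/2}. \tag{3}$$

This is a linear protocol, and it depends only on $d$ and $N$.

### B. Stability analysis

The following obstruction holds on every rooted graph.

**Lemma 3.** If all agents have the same sign and $\sum_iw_iS_i^{-1}$ is singular, then no linear protocol achieves MSC.

*Proof.* Since $\sum_iw_ie_i=0$ and all agents use the same linear map, $\sum_iw_iu_i=0$. Choose $p\ne0$ with $p^\top\sum_iw_iS_i^{-1}=0$. The quantity

$$p^\top\sum_iw_ix_i=\sum_iw_i\,p^\top S_i^{-1}(S_ix_i-S_1x_1)$$

is constant in time. It is positive if $x_i(0)=p$ for all $i$, whereas MSC would make it tend to zero. ∎

On undirected graphs, there is no other obstruction.

**Theorem 1.** Let $\mathcal G$ be undirected and connected, and let $S_1,\dots,S_n$ be invertible. The following are equivalent:

1. Some linear protocol achieves MSC.
2. The protocol (3) achieves MSC.
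3. Two agents have different signs, or $\sum_iS_i^{-1}$ is nonsingular.

When these hold, $x(t)$ converges under (3). If in addition all signs are equal, then $S_ix_i(t)\to(\sum_jS_j^{-1})^{-1}\sum_jx_j(0)$.

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Lemma 3. Assume 3. Obtain $L_0$ from $L$ by setting $l_{ij}$ to zero whenever $i$ and $j$ have different signs. Denote its entries by $l^0_{ij}$, and put $\bar L_0=L_0\otimes I_d$.

Each pair of probing slots returns the state to its value $x^k$ at the start of the round, and

$$q_i^{ab}=-\sum_jl^0_{ij}S_jE_{ab}z_j.$$

Since $\sum_{a,b}E_{ab}S_jE_{ab}=S_j^\top$, the law (3) gives

$$x^{k+1}=x^k-h_k\bar L_0Bx^k,\qquad B=\bar S^\top\bar L\bar S.$$

Both $\bar L_0$ and $B$ are symmetric positive semidefinite.

We claim that $\ker\bar L_0\cap\operatorname{im}B=\{0\}$. If two signs occur, $L_0$ is, up to a permutation, a direct sum of proper principal submatrices of $L$. These are positive definite because $\mathcal G$ is connected. If only one sign occurs, a vector in the intersection has the form $\mathbf 1_n\otimes c=\bar S^\top v$ with $\sum_iv_i=0$. Then $\sum_iS_i^{-\top}c=0$, so $c=0$. This proves the claim.

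Consequently, $C=B^{1/2}\bar L_0B^{1/2}$ is symmetric and positive definite on its invariant subspace $\operatorname{im}B$. The vectors $\xi^k=B^{1/2}x^k$ lie in this subspace and satisfy $\xi^{k+1}=(I-h_kC)\xi^k$. Diagonalizing $C$ gives $\|\xi^k\|=O(e^{-\beta\sqrt k})$ for some $\beta>0$.

In round $k$ we have $z=-\bar S^{-\top}B^{1/2}\xi^k$, so all inputs in that round are $O(\|\xi^k\|)$. Hence $u$ is integrable, and $x(t)$ converges to a point of $\ker(\bar L\bar S)$. This proves 2. If all signs are equal, $\sum_ix_i$ is conserved, which identifies the limit. ∎

For almost every tuple of scaling matrices, then, no sign is needed. Signs are needed to guarantee consensus for every tuple.

## IV. Matrix-scaled consensus with static gains

### A. The proposed consensus law

We now construct a map $S\mapsto K(S)$ with few values and use

$$u_i=K(S_i)\,e_i. \tag{4}$$

The sign of $S$ is the index of $K(S)$ among these values. Fix $\kappa<\infty$ and a tolerance $0<\eta\le1/2$.

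Gaussian elimination with complete pivoting, with ties broken lexicographically, gives

$$\Pi S\Pi'=F\Delta U,\qquad\Delta=\operatorname{diag}(\delta_1,\dots,\delta_d),\quad\delta_a>0.$$

Here $\Pi$ is a permutation matrix and $\Pi'$ is a signed permutation matrix. The factors $F=[f_{ab}]$ and $U=[u_{ab}]$ are unit lower and unit upper triangular, with entries of modulus at most one.

Each elimination step at most doubles the largest entry, and $\delta_1\le\|S\|$. The inverse of each Schur complement is a submatrix of $(\Pi S\Pi')^{-1}$, so $d\,\delta_a\|S^{-1}\|\ge1$. Therefore

$$\frac{\delta_b}{\delta_a}\le2^{b-a}\quad(a<b),\qquad\frac{\delta_a}{\delta_b}\le\kappa':=d\,2^d\kappa\quad(\text{all }a,b). \tag{5}$$

The gain will be $K(S)=\Pi'T\Pi$, with $T=[t_{ab}]$ unit upper triangular. We choose $T$ so that the unit upper triangular matrix $V=[v_{ab}]=UTF^{-\top}$ satisfies

$$|v_{ab}|\le r_{ab}:=\frac\eta d\sqrt{\delta_b/\delta_a},\qquad a<b. \tag{6}$$

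Comparing entries in $UT=VF^\top$ gives, for $a<b$,

$$v_{ab}=t_{ab}-\theta_{ab},\qquad\theta_{ab}=\sum_{c=a}^{b-1}v_{ac}f_{bc}-\sum_{c=a+1}^bu_{ac}t_{cb}. \tag{7}$$

The number $\theta_{ab}$ involves only entries of $T$ and $V$ that are closer to the main diagonal than $(a,b)$. Hence $T$ can be chosen one superdiagonal at a time.

For $j=1,\dots,d-1$, let $\mathcal P_j$ be the point set of Lemma 1 for the cube $[-4^j,4^j]^{d-j}$ and the relative volume

$$\mu_j=\Big(\frac{\eta}{d\,4^j}\Big)^{d-j}(\kappa')^{-\min(j,d-j)/2}.$$

These sets do not depend on $S$. For $j=1,\dots,d-1$ in turn, take as the $j$th superdiagonal of $T$ the first point of $\mathcal P_j$ in the box

$$\mathcal B_j=\prod_{a=1}^{d-j}\big[\theta_{a,a+j}-r_{a,a+j},\ \theta_{a,a+j}+r_{a,a+j}\big].$$

**Lemma 4.** The gain $K(S)$ is well defined on $\mathcal S_\kappa$ and is unchanged by positive rescaling of $S$. It takes at most $C_d\,\eta^{-d(d-1)/2}\kappa^\gamma$ values, where $C_d$ depends only on $d$. Moreover,

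$$SK(S)=H(I+Z)H^\top\quad\text{with }H\text{ invertible and }\|Z\|\le\eta. \tag{8}$$

*Proof.* Suppose that $|t_{ab}|\le4^{b-a}$ and $|v_{ab}|\le2^{b-a}$ whenever $0\le b-a<j$. This is true for $j=1$. For $b-a=j$, (5) gives $r_{ab}\le2^j$, and (7) gives

$$|\theta_{ab}|+r_{ab}\le(2^j-1)+\frac{4^j-1}{3}+2^j\le4^j.$$

Thus $\mathcal B_j$ lies in the cube. Its relative volume is

$$\Big(\frac{\eta}{d\,4^j}\Big)^{d-j}\Big(\frac{\delta_{j+1}\cdots\delta_d}{\delta_1\cdots\delta_{d-j}}\Big)^{1/2}.$$

After cancellation, the last fraction has $\min(j,d-j)$ factors in both its numerator and its denominator. By (5), the relative volume is at least $\mu_j$. So $\mathcal B_j$ contains a point of $\mathcal P_j$. This choice satisfies (6) and continues the induction.

The construction uses $\Delta$ only through ratios of its entries, so $K(tS)=K(S)$ for $t>0$. The number of possible gains is at most

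$$2^d(d!)^2\prod_{j=1}^{d-1}\frac{c_{d-j}}{\mu_j}.$$

This has the stated form because $\sum_j(d-j)=d(d-1)/2$ and $\sum_j\min(j,d-j)=\lfloor d^2/4\rfloor$.

Finally, $SK(S)=\Pi^\top F\Delta VF^\top\Pi$. This is (8) with $H=\Pi^\top F\Delta^{1/2}$ and $I+Z=\Delta^{1/2}V\Delta^{-1/2}$. By (6), every entry of $Z$ has modulus at most $\eta/d$, so $\|Z\|\le\eta$. ∎

### B. Stability analysis

Put $y_i=S_ix_i$ and $D_i=S_iK(S_i)$. A static law of the form (4) becomes

$$\dot y=-\operatorname{blkdiag}(D_i)\,\bar Ly. \tag{9}$$

Case (a) of the next lemma is [4, Thm. 1], and case (b) is a phase argument of the kind used in [8].

**Lemma 5.** Every solution of (9) converges to a point of $\ker\bar L$ in each of the following cases:

(a) $\mathcal G$ is undirected and connected, and every $D_i$ is positive definite.

(b) $\mathcal G$ is rooted, and every $D_i$ has the form (8) with $\eta=1/n$.

*Proof.* In both cases, $D_i$ and $D_i^{-1}$ are positive definite. The kernel of $\Theta=\operatorname{blkdiag}(D_i)\bar L$ is $\ker\bar L$. If $\Theta v=\mathbf 1_n\otimes c$, then $\sum_iw_iD_i^{-1}c=0$, so $c=0$. Thus the zero eigenvalue is semisimple. It remains to show that every eigenvalue $\lambda\ne0$ has positive real part.

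Ordering the vertices by strongly connected components makes $\Theta$ block triangular. Let $z$ be an eigenvector for $\lambda$ of one diagonal block. The corresponding block of $L$ is $L'+L''$, where $L'$ is the Laplacian of the component and $L''$ is diagonal and nonnegative. Take a positive vector $\omega$ with $\omega^\top L'=0$. Then

$$z^*\big(\operatorname{diag}(\omega)(L'+L'')\otimes I_d\big)z=\lambda\sum_i\omega_i\,z_i^*D_i^{-1}z_i. \tag{10}$$

The sum on the right has positive real part, so both sides are nonzero. In case (a), the left side is real and positive, and hence $\operatorname{Re}\lambda>0$.

In case (b), $\operatorname{diag}(\omega)L'$ has zero row and column sums and nonpositive off-diagonal entries. By Birkhoff's theorem [16], it is a nonnegative combination of matrices $I-P$ with $P$ a permutation matrix. Each $I-P$ is normal, and its nonzero eigenvalues have arguments of modulus at most $\pi/2-\pi/n$. The left side of (10) therefore lies in the same sector.

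Writing $D_i=H_i(I+Z_i)H_i^\top$ and $g_i=H_i^\top D_i^{-1}z_i$, we have $z_i^*D_i^{-1}z_i=g_i^*(I+Z_i^\top)g_i$. So the sum in (10) has argument of modulus at most $\arcsin(1/n)<\pi/n$. It follows that $|\arg\lambda|<\pi/2$. ∎

**Theorem 2.** Let $\mathcal G$ be rooted.

(i) If $\kappa<\infty$, the law (4) with $\eta=1/n$ achieves MSC for all $S_i\in\mathcal S_\kappa$. If $\mathcal G$ is undirected, $\eta=1/2$ suffices.

(ii) If $\kappa<\infty$ and $\mathcal G$ is undirected, then $\nu_{\rm st}(\mathcal G,d,\kappa)\le(5\kappa)^{d^2}$.

(iii) If $\mathcal G$ has a leader, then $\nu_{\rm st}(\mathcal G,d,\infty)<\infty$.

*Proof.* Part (i) follows from Lemmas 4 and 5.

For the other parts we quantize the polar factor, as in [9]. Write $S=PO$, with $P$ symmetric positive definite and $O$ orthogonal. By a volume comparison, the orthogonal group has an $\varepsilon$-net in the spectral norm with at most $(1+2/\varepsilon)^{d^2}$ elements. Let $K$ be the first element of the net with $\|K-O^\top\|\le\varepsilon$. This choice is unchanged by positive rescaling.

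For (ii), take $\varepsilon=1/(2\kappa)$. Then $SK=P+S(K-O^\top)$, and the second term has norm at most $\lambda_{\min}(P)/2$. So $SK$ is positive definite, and Lemma 5(a) applies.

For (iii), let agent 1 be the leader, which does not move. Let $A=[a_{ij}]$ be indexed by the other agents, with $a_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and zero otherwise. This matrix is substochastic, and every agent is reachable from the leader, so its spectral radius $\rho$ is less than one.

Take $\varepsilon=(1-\rho)/2$ and put $R_i=O_iK_i$, so that $\|R_i-I\|\le\varepsilon$. An eigenpair $(s,z)$ of the system for the errors $y_i-y_1$ satisfies

$$\frac{s}{|\mathcal N_i|}P_i^{-1}z_i+R_iz_i=R_i\sum_ja_{ij}z_j.$$

Suppose that $\operatorname{Re}s\ge0$. Multiplying by $z_i^*$ and taking real parts gives

$$\|z_i\|\le\frac{1+\varepsilon}{1-\varepsilon}\sum_ja_{ij}\|z_j\|.$$

Since $(1+\varepsilon)\rho<1-\varepsilon$, iterating this inequality gives $z=0$, a contradiction. Hence the errors decay exponentially. ∎

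## V. The minimum number of signs

### A. Lower bounds

Lemma 3 forces the matrices of one sign to satisfy a convexity condition.

**Lemma 6.** Let $\sigma$ be admissible for a graph with at least $m$ roots. If $M_1,\dots,M_m\in\mathcal S_\kappa$ have inverses of equal sign, then all their convex combinations are nonsingular. If the $M_k$ are also symmetric, these combinations all have the same number of negative eigenvalues.

*Proof.* Consider $\sum_k\lambda_kM_k$. After discarding zero terms, assume that all $\lambda_k>0$. Split the vertices into $m$ groups, each containing a root, and let $\omega_k>0$ be the sum of the $w_i$ over group $k$. Give every agent in that group the matrix $(\omega_k/\lambda_k)M_k^{-1}$. All agents then have the same sign, and $\sum_iw_iS_i^{-1}=\sum_k\lambda_kM_k$. By Lemma 3, this matrix is nonsingular. The last assertion follows from continuity of the eigenvalues. ∎

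**Lemma 7.** If $\mathcal G$ has at least two roots and $\kappa<\infty$, then $\nu_{\rm lin}(\mathcal G,d,\kappa)\ge(\kappa/64)^\gamma$.

*Proof.* We may assume $\kappa\ge64$. Let $\sigma$ be admissible with $N$ values. Put $p=\lfloor d/2\rfloor$, $q=d-p$ and $\varepsilon=16/\kappa$. For $X\in\mathbb R^{p\times q}$ with $\|X\|\le1$, define

$$M_X=\begin{bmatrix}I_p&X\\0&I_q\end{bmatrix}^\top\begin{bmatrix}I_p&0\\0&-\varepsilon I_q\end{bmatrix}\begin{bmatrix}I_p&X\\0&I_q\end{bmatrix}.$$

The outer factors and their inverses have norm at most two, so $M_X\in\mathcal S_\kappa$. The matrix $M_X$ has $q$ negative eigenvalues.

The quadratic form of $(M_X+M_Y)/2$ at $(u,v)\in\mathbb R^p\times\mathbb R^q$ is

$$\big\|u+\tfrac12(X+Y)v\big\|^2+\tfrac14\|(X-Y)v\|^2-\varepsilon\|v\|^2.$$

This form has $q$ negative eigenvalues only if $\|X-Y\|<2\sqrt\varepsilon=8/\sqrt\kappa$. By Lemma 6, this inequality holds whenever $M_X^{-1}$ and $M_Y^{-1}$ have the same sign.

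The unit ball of $\mathbb R^{p\times q}$ is therefore covered by $N$ balls of radius $8/\sqrt\kappa$. Comparing volumes gives $N\ge(\sqrt\kappa/8)^{pq}$, and $pq=2\gamma$. ∎

Lemma 7 gives no information for small $\kappa$. The next bound uses only positive multiples of rotation matrices.

**Lemma 8.** There is an absolute constant $c'>0$ such that $\ln\nu_{\rm lin}(\mathcal G,d,1)\ge c'd^2$ whenever $\mathcal G$ has at least three roots.

*Proof.* Let $\sigma$ be admissible with $N$ values. By Lemma 6, $I$ and $-I$ have different signs, so $N\ge2$. This covers $d\le3$. For $d\ge4$, put $r=\lfloor d/4\rfloor$ and

$$\begin{aligned}R_1&=\operatorname{blkdiag}(I_r,\ I_r,\ -I_r,\ -I_r,\ I_{d-4r}),\\R_2&=\operatorname{blkdiag}(I_r,\ -I_r,\ I_r,\ -I_r,\ I_{d-4r}),\\R_3&=\operatorname{blkdiag}(I_r,\ -I_r,\ -I_r,\ I_r,\ I_{d-4r}).\end{aligned}$$

Each $R_k$ has $2r$ negative eigenvalues, while $R_1+R_2+R_3$ has the eigenvalue $-1$ with multiplicity $3r$.

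Let $\mathcal O$ be the set of symmetric orthogonal matrices with $2r$ negative eigenvalues. Each of them is its own inverse. For $Q$ uniform on $SO(d)$, the three matrices $QR_kQ^\top$ have the same distribution on $\mathcal O$. The sign function splits $\mathcal O$ into at most $N$ classes, so the closure of some class $\mathcal C$ has probability at least $1/N$.

Let $f(Q)$ be the Frobenius distance from $QR_1Q^\top$ to $\mathcal C$, and let $\bar f$ be its mean. The function $f$ is 2-Lipschitz, so Lemma 2 gives

$$1/N\le\Pr\{f(Q)=0\}\le\exp\big(-c_0(d-2)\bar f^{\,2}/4\big). \tag{11}$$

Suppose that $3\bar f<\sqrt r$. Then there are $Q\in SO(d)$ and $M_1,M_2,M_3\in\mathcal C$ with

$$\big\|M_1+M_2+M_3-Q(R_1+R_2+R_3)Q^\top\big\|_F<\sqrt r.$$

By the Hoffman–Wielandt inequality [16], the squared differences between the ordered eigenvalues of these two sums add up to less than $r$. So fewer than $r$ of the $3r$ eigenvalues equal to $-1$ can become nonnegative. Thus $M_1+M_2+M_3$ has more than $2r$ negative eigenvalues, contradicting Lemma 6.

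Hence $\bar f^{\,2}\ge r/9$, and (11) gives $\ln N\ge c_0(d-2)\lfloor d/4\rfloor/36$. ∎

### B. The main result

**Theorem 3.** Let $\mathcal G$ be a rooted graph on $n\ge2$ vertices, let $d\ge2$, and put $\gamma=\frac12\lfloor d^2/4\rfloor$.

(i) If $\mathcal G$ has no leader, then for all $1\le\kappa<\infty$,

$$(\kappa/64)^\gamma\le\nu_{\rm lin}(\mathcal G,d,\kappa)\le\nu_{\rm st}(\mathcal G,d,\kappa)\le C_d\,n^{d(d-1)/2}\kappa^\gamma.$$

If $\mathcal G$ is undirected, $n$ can be replaced by $2$ in the upper bound, and one set of gains serves all such graphs.

(ii) Each of $\nu_{\rm lin}(\mathcal G,d,\infty)$ and $\nu_{\rm st}(\mathcal G,d,\infty)$ is finite if and only if $\mathcal G$ has a leader.

(iii) There is an absolute constant $c>0$ such that, for undirected $\mathcal G$ with $n\ge3$ and all $1\le\kappa<\infty$,

$$c\,d^2\ln(2\kappa)\le\ln\nu_{\rm lin}(\mathcal G,d,\kappa)\le\ln\nu_{\rm st}(\mathcal G,d,\kappa)\le d^2\ln(5\kappa).$$

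*Proof.* Part (i) combines Lemma 7, Lemma 4 and Theorem 2(i). Letting $\kappa\to\infty$ in its lower bound and using Theorem 2(iii) gives (ii).

The upper bound in (iii) is Theorem 2(ii). Since $\gamma\ge d^2/9$, Lemmas 7 and 8 give

$$\ln\nu_{\rm lin}\ge d^2\max\big\{c',\ \tfrac19\ln(\kappa/64)\big\},$$

which is at least an absolute constant times $d^2\ln(2\kappa)$. ∎

**Remark 1.** For two agents joined by an undirected edge, $e_2=-e_1$. Lemma 3 then needs only $\mathcal K_\ell(-e)=-\mathcal K_\ell(e)$. On this graph, the bound $(\kappa/64)^\gamma$ therefore holds for all odd nonlinear controllers. These include adaptive laws that tune or switch a gain according to the history of $\|e_i\|$, provided agents of equal sign are initialized alike.

**Remark 2.** The condition $\sigma(tS)=\sigma(S)$ can be replaced by Borel measurability if MSC is required on all connected undirected graphs. For each ray $\{tM:t>0\}$, choose a value that $\sigma((tM)^{-1})$ takes on a set $\mathcal T$ of positive measure. By Steinhaus's theorem, $\mathcal T+\mathcal T$ contains an interval, so every sufficiently large number is a finite sum of elements of $\mathcal T$. Now take a convex combination of matrices whose rays have the same chosen value. A large multiple of it equals $\sum_iS_i^{-1}$ for some agents of equal sign. Thus Lemma 6 holds for the chosen values, and both lower bounds follow.

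## VI. Example: planar agents

For $d=2$, the preceding results give an exact count.

**Corollary 1.** Let $\mathcal G$ be undirected and connected with $n\ge3$, let $\kappa<\infty$, and put $\varphi=\arccos\frac{\kappa-1}{\kappa+1}$. Then

$$\nu_{\rm lin}(\mathcal G,2,\kappa)=2\lceil\pi/\varphi\rceil.$$

If $\pi/\varphi$ is not an integer, $\nu_{\rm st}(\mathcal G,2,\kappa)$ has the same value.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and write $M=S^{-1}$ as $\xi\mapsto a\xi+b\bar\xi$. Then $\det M=|a|^2-|b|^2$, and the singular values are $\big||a|\pm|b|\big|$.

By Lemma 6, a matrix of positive determinant cannot share a sign with one of negative determinant. A reflection exchanges the two kinds, so it suffices to count the signs for $\det M>0$. In that case, $M\in\mathcal S_\kappa$ means $|b|\le|a|\cos\varphi$.

For the lower bound, consider the matrices with $|a|=1$ and $b=\cos\varphi$. By Lemma 6 with $m=3$ and Carathéodory's theorem, the convex hull of the values of $a$ in one sign class misses the closed disk of radius $\cos\varphi$ centered at the origin. A separating line confines the class to an arc of length $2\varphi$. So at least $\lceil\pi/\varphi\rceil$ classes are needed.

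For the upper bound, partition the circle into $\lceil\pi/\varphi\rceil$ equal half-open arcs, and let the sign record the arc containing $\arg a$. Matrices of equal sign satisfy

$$\Big|\sum_ia_i\Big|>\cos\varphi\sum_i|a_i|\ge\Big|\sum_ib_i\Big|.$$

The strict inequality follows by projecting on the midpoint direction of the arc, unless all $a_i$ point to its included endpoint, in which case it is immediate. Hence $\sum_iS_i^{-1}$ is nonsingular, and Theorem 1 applies.

If $\pi/\varphi$ is not an integer, the arcs are shorter than $2\varphi$. Let $K$ be the rotation by the midpoint angle of the arc. Then $K^{-1}M$ is positive definite, and so is its inverse $SK$. Lemma 5(a) applies. ∎

The count is asymptotic to $\pi\sqrt\kappa$. For $\kappa=100$ it equals $32$, so the single bit in (1) must be replaced by exactly five bits.

## VII. Conclusions

This paper removed definiteness from matrix-scaled consensus of single integrators and determined the cost of doing so for linear protocols. On a rooted graph without a leader, the number of signs has exact order $\kappa^{\lfloor d^2/4\rfloor/2}$, and static gains attain it. With a leader, finitely many signs serve all invertible matrices. On connected undirected graphs, the only obstruction is a singular sum of inverse scaling matrices when all signs agree.

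The constant $C_d$ was not optimized, and the least number of static gains on graphs with a leader was not determined. The lower bounds do not cover controllers that use agent identifiers, or nonlinear controllers beyond those of Remark 1. The robustness of the probing law to noise and clock offsets also remains to be studied.
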